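# When Are Absorbing Sets of Quantum LDPC Codes Trapping Sets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morris, Pllaha and Kelley proved that an $(a,b)$-absorbing set is a trapping set for the syndrome-based Gallager-B decoder if $b\ge1$, or if its graph is acyclic or a single cycle. They asked whether every absorbing set is a trapping set. We extend their theorem to all $b\ge 0$, with arbitrary check node degrees, in two settings: constant column weight at most three, and odd column weights with girth at least ten. We also show that the answer in general is negative, even for column weight five and girth six. Finally, we consider decoding on the entire Tanner graph. If the column weights are odd and lie between $3$ and $d$, and the girth is at least ten, then a stabilizer of weight $w$ forces an error of weight at most $dw$ whose syndrome is never matched.

## I. Introduction

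Quantum low density parity check (QLDPC) codes are attractive partly because they can be decoded by passing messages on a sparse graph. At low noise, the performance of such a decoder is governed by the small configurations on which it fails, called trapping sets. Quantum codes raise a question that classical codes do not. Their stabilizers are low weight codewords, and an estimate that differs from the error by a stabilizer is correct. It is therefore not clear whether the support of a stabilizer must be harmful.

Raveendran and Vasić [2] showed that it is harmful when it has a suitable symmetry. Morris, Pllaha and Kelley [1] approached the problem through absorbing sets, where stabilizers fall under the case $b=0$. They proved that every $(a,b)$-absorbing set with $b\geq1$ is a trapping set for the syndrome-based Gallager-B decoder [1, Thm. 4]. For $b=0$ they treated acyclic graphs and cycles [1, Thms. 7, 8], as well as sets that split into two smaller absorbing sets with odd degree checks and share no check with the rest of the graph [1, Thm. 11]. They left open whether every absorbing set is a trapping set.

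Later work has analyzed the stabilizers of product codes under bit flipping [3], refined the symmetry criterion [4], and studied absorbing sets in structured families [5], [6]. To our knowledge, none of it answers this question.

We prove that every absorbing set is a trapping set, in the sense of [1, Def. 3], when the column weight is constant and at most three. The same holds when all column weights are odd and the girth is at least ten. No symmetry, partition, or bound on check degrees is assumed. Some hypothesis is necessary: we give $(a,0)$-absorbing sets on which the decoder converges, for every error, to that error or its complement. One of them has column weight five and girth six. This answers the question of [1] in the negative.

We also obtain failures of the decoder on the whole Tanner graph, without assuming that messages from outside the absorbing set are correct. We do so for $(a,0)$-absorbing sets in graphs of girth at least ten whose variable degrees are odd and at least three. We also do so for all absorbing sets in graphs of column weight three that have no repeated column and no Fano plane.

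Two earlier arguments lie behind our proofs. For column weight three we start from the analysis of short cycles by Chilappagari and Vasić [7], which already handles girth at least ten. At smaller girth they count convergence to a different codeword as a failure. For a quantum code this may be a success, so these cases need a new argument.

For odd column weights we build on the exchange method of Stiebitz [8] and Diwan [9] for partitioning graphs under degree constraints. When every check has degree two, the partition we need is known to exist [9]–[11], even if 6-cycles are allowed in the Tanner graph [12]. Our proof applies to parity checks of any degree.

Section II fixes notation, and Section III describes the types of failure we use. Section IV treats absorbing sets in isolation, and Section V treats them inside larger graphs. Section VI contains the counterexamples, and Section VII lists the cases that remain open.

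## II. Preliminaries

### A. CSS codes and Tanner graphs

A CSS code is given by binary matrices with $H_{\sf Z}H_{\sf X}^T=0$. We decode ${\sf X}$ errors using $H=H_{\sf Z}$, and we call the elements of $\ker H$ *codewords*. Every ${\sf X}$-stabilizer is a codeword.

Let $\mathcal G$ be the Tanner graph of $H$, with variable nodes $V$, and let $d_v$ be the degree of $v\in V$. For $S\subseteq V$, let $\mathcal N(S)$ be the set of neighboring checks, $\mathcal G_S$ the subgraph induced by $S\cup\mathcal N(S)$, and $H_S$ its parity check matrix. We identify sets with their indicator vectors over $\mathbb F_2$. A check $c$ is *unsatisfied at* $x\in\mathbb F_2^V$ if $(Hx)_c=1$, and *satisfied* otherwise.

### B. The syndrome-based Gallager-B decoder

We use the decoder of [1]. Its input is $\sigma=He$, where $e$ is the error. The variable messages start at $\mu^0_{v\to c}=0$, and the checks reply with
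$$\nu^\ell_{c\to v}=\sigma_c+\sum_{u\in\mathcal N(c)\setminus\{v\}}\mu^\ell_{u\to c}\pmod 2 .$$
Then $\mu^{\ell+1}_{v\to c}=1$ exactly when a strict majority of the $d_v-1$ messages $\nu^\ell_{c'\to v}$ with $c'\ne c$ equal $1$.

The estimated error starts at $\hat e^0=0$, and $\hat e_v^{\ell+1}=1$ exactly when a strict majority of all $d_v$ messages $\nu^\ell_{c\to v}$ equal $1$. The estimated syndrome is
$$\hat\sigma^\ell_c=\sum_{v\in\mathcal N(c)}\mu^\ell_{v\to c}\pmod 2 .$$

In [1] the decoder stops when $\hat\sigma^\ell=\sigma$. Another common rule stops it when $H\hat e^\ell=\sigma$. The sequences above are defined for all $\ell$, regardless of the stopping rule.

## III. Decoder Failure and Fatal Errors

**Definition 1** ([1, Defs. 1–3]). Run the iteration indefinitely on $\mathcal G_{\mathcal T}$. An error $e\subseteq\mathcal T$ is *failure inducing* if $\hat\sigma^\ell\ne\sigma$ for infinitely many $\ell$, or if $\hat e^\ell$ is not eventually constant. The set $\mathcal T$ is a *trapping set* if it contains a failure inducing error.

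**Definition 2.** A nonempty set $\mathcal A$ of $a$ variable nodes is an *$(a,b)$-absorbing set* if $\mathcal G_{\mathcal A}$ has $b$ checks of odd degree, and a strict majority of the checks at each $v\in\mathcal A$ have even degree in $\mathcal G_{\mathcal A}$.

If $H$ has no zero column, the $(a,0)$-absorbing sets are exactly the supports of the nonzero codewords. Most of our results give a stronger type of failure than Definition 1 requires, one that occurs under both stopping rules and for every choice of stabilizers.

**Definition 3.** An error $e$ is *fatal* if $\hat\sigma^\ell\neq\sigma$ and $H\hat e^\ell\ne\sigma$ for all $\ell\geq 0$. It is *quiet* if $He\neq0$ and fewer than half of the checks of each variable node are unsatisfied at $e$.

The following is the observation behind [1, Thm. 4]; compare [7, Thm. 1].

**Lemma 1.** *A quiet error is fatal.*

*Proof.* If $\mu^\ell=0$, then each $v$ receives at most $(d_v-1)/2$ ones. Hence $\mu^{\ell+1}=0$ and $\hat e^{\ell+1}=0$. ∎

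## IV. Absorbing Sets in Isolation

**Theorem 1.** *Let $\mathcal A$ be an $(a,b)$-absorbing set with $b\geq0$. Suppose that either*

*(i) all nodes of $\mathcal A$ have the same degree $d\le3$, or*

*(ii) all nodes of $\mathcal A$ have odd degree, and $\mathcal G_{\mathcal A}$ has girth at least ten.*

*Then $\mathcal A$ is a trapping set. If in addition all nodes of $\mathcal A$ have degree at least three, then $\mathcal G_{\mathcal A}$ has a fatal error.*

If $b\geq1$, then $\mathcal A$ itself is quiet in $\mathcal G_{\mathcal A}$, so only $b=0$ needs proof. We prove (i) in this section and complete (ii) in Corollary 1.

### A. Degrees one and two

**Lemma 2.** *Let $\mathcal A$ be an $(a,0)$-absorbing set.*

*(a) If all variable degrees are odd and $d_v=1$, then $\{v\}$ is failure inducing.*

*(b) If all variable degrees equal two, then every error with nonzero syndrome is failure inducing.*

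*Proof.* (a) The syndrome is a single check. Nodes of degree one always send $0$. A node of degree at least three that receives at most one $1$ also sends $0$. Thus $\hat\sigma^\ell=0$ for all $\ell$.

(b) At a check $c$ we have $\nu_{c\to v}=\sigma_c+\mu_{v\to c}+\sum_u\mu_{u\to c}$. Since $c$ has even degree, summing over $v$ gives $\sum_v\nu_{c\to v}=\sum_v\mu_{v\to c}$. Therefore $\mu^\ell$ can be recovered from $\nu^\ell$. A variable node of degree two just exchanges its two incoming messages. So $\mu^\ell\mapsto\mu^{\ell+1}$ is a permutation of a finite set, and $\mu^\ell=0$ infinitely often. At these iterations $\hat\sigma^\ell=0\ne\sigma$. ∎

Part (b) concerns convergence as in Definition 1. It does not exclude a temporary match of the syndrome.

### B. Column weight three

In this subsection every variable node has degree three. We call the checks *points* and regard each variable node as a *line* of three points. A nonzero syndrome comes from a quiet error exactly when no two of its points are collinear. A set of points is *closed* if no line meets it in exactly two points.

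**Lemma 3.** *(a) If $\sigma$ is contained in a closed set $P$, then every line not contained in $P$ has all its outgoing messages and estimates equal to $0$.*

*(b) If $1\le|He|\le3$ and $He$ is not a line, then there is a quiet error of weight at most $|e|+2$.*

*Proof.* (a) Suppose these lines send $0$ at iteration $\ell$. Then every point outside $P$ sends $0$, so each of these lines receives at most one $1$. The claim follows by induction.

(b) If $e$ is not quiet, some line meets $He$ in exactly two points. Adding this line to $e$ lowers the syndrome weight by one. Repeat if necessary. An error with syndrome weight one is quiet. ∎

The *collinearity graph* joins two points if they lie on a common line. A *hole* is an induced cycle of length at least four in this graph. A *triangle* consists of three pairwise collinear points that are not on one line. A *Fano plane* consists of seven points and seven lines that cover each pair of these points exactly once.

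**Lemma 4.** *Suppose that the lines are distinct and that no error of weight at most seven is fatal. Then:*

*(a) two lines share at most one point;*

*(b) every triangle lies in a Fano plane;*

*(c) if there is a hole, the lines along a shortest hole form a quiet error.*

*Proof.* By Lemmas 1 and 3(b),

$$\text{a sum of at most five lines that has weight 1, 2 or 3 is a line.}\tag{1}$$

(a) Two lines sharing two points would have a sum of weight two, contrary to (1).

(b) Let $p_1,p_2,p_3$ be a triangle, with sides
$$L_1=\{p_2,p_3,h_1\},\quad L_2=\{p_1,p_3,h_2\},\quad L_3=\{p_1,p_2,h_3\}.$$
The six points are distinct by (a), and $L_4=L_1+L_2+L_3=\{h_1,h_2,h_3\}$ is a line by (1). These four lines cover all pairs of the six points except the three pairs $\{p_i,h_i\}$.

Suppose that none of these three pairs is collinear. Then the six points form a closed set containing exactly four lines. By Lemma 3(a), we may decode the error $\{L_1,L_2\}$ on these four lines alone. We now use the symmetry argument of [2]. The points correspond to the six pairs of lines, so the permutation $(L_1\,L_3)(L_2\,L_4)$ defines an automorphism. It preserves $\sigma=L_1+L_2=L_3+L_4$ and fixes the common point $p_2$ of $L_1$ and $L_3$. Hence $L_1$ and $L_3$ always have equal estimates and send equal messages to $p_2$. Since $\sigma_{p_2}=1$, the error is fatal, a contradiction.

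After relabeling, there is therefore a line $M=\{p_1,h_1,q\}$, and $q$ is a seventh point by (a). By (1), the sums $M+L_1+L_2=\{p_2,h_2,q\}$ and $M+L_1+L_3=\{p_3,h_3,q\}$ are lines. These seven lines form a Fano plane.

In particular,

$$\text{a point off a line that is collinear with two of its points is collinear with all three.}\tag{2}$$

(c) Let $p_1,\dots,p_k$ be a shortest hole, with lines $L_i=\{p_i,p_{i+1},h_i\}$ and indices modulo $k$. No $h_i$ lies on the hole, since the hole is induced.

We claim that $p_i$ and $p_{i+1}$ are the only points of the hole collinear with $h_i$. Property (2) excludes $p_{i-1}$ and $p_{i+2}$. If $h_i$ were collinear with $p_{i+j}$, where $3\le j\le k-2$ and $j$ is least, then $h_i,p_{i+1},\dots,p_{i+j}$ would be a shorter hole. This proves the claim. It follows that the $h_i$ are distinct and, by (2), that $h_i$ and $h_{i+1}$ are not collinear.

The error $\{L_1,\dots,L_k\}$ has syndrome $\{h_1,\dots,h_k\}$. Suppose that it is not quiet. Then $h_i$ and $h_{i+j}$ are collinear for some $i$ and some $2\le j\le k/2$. The points $h_i,p_{i+1},\dots,p_{i+j},h_{i+j}$ form a hole, so $k\le k/2+2$ and $k=4$.

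We may assume that $M=\{h_1,h_3,q\}$ is a line. The point $q$ differs from $h_2$ and $h_4$. It is also off the hole, because each $p_i$ is collinear with exactly one of $h_1,h_3$. For the same reason, (2) shows that no $p_i$ is collinear with $q$. By (1), the sum $M+L_1+\dots+L_4=\{h_2,h_4,q\}$ is a line. Thus all rows and columns of
$$\begin{matrix}p_1&p_2&h_1\\ p_4&p_3&h_3\\ h_4&h_2&q\end{matrix}$$
are lines, and no other pair of these nine points is collinear. The nine points therefore form a closed set.

Take the three rows as the error, so that $\sigma$ consists of all nine points. The six lines have all messages and estimates equal to $1$ at odd iterations and to $0$ at even iterations. Each point lies on two of them, so $\hat\sigma^\ell=H\hat e^\ell=0$ for all $\ell$. This is a fatal error of weight three, a contradiction. ∎

*Proof of Theorem 1(i).* By Lemma 2 we may take $d=3$ and $b=0$. We work in $\mathcal G_{\mathcal A}$, where every point has positive even degree, and suppose that there is no fatal error.

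First we remove repeated lines. By Lemma 3(b), no two lines share exactly two points, so every line is a closed set. By symmetry, copies of the same line always have equal messages and estimates. If a line occurred an even number of times, then by Lemma 3(a) an error on one copy would give $\hat\sigma^\ell=H\hat e^\ell=0$ for all $\ell$, and would be fatal. So every multiplicity is odd.

Keep one copy of each line. The deleted copies cancel in pairs in every parity sum. Hence the set of possible syndromes, the remaining messages, $\hat\sigma^\ell$ and $H\hat e^\ell$ are all unchanged. The degrees of the points remain positive and even.

Lemma 4 now applies, and part (c) shows that there is no hole. By Dirac's theorem [13], a finite graph without holes has a vertex whose neighbors are pairwise adjacent. Let $p$ be such a point, and fix a line $L$ through $p$.

For any other line $L'$ through $p$, the lines $L$ and $L'$ are two sides of a triangle, so they lie in a Fano plane. This plane is unique by Lemma 4(a), and it contains exactly one further line through $p$. Thus the lines through $p$ other than $L$ fall into pairs. The degree of $p$ is therefore odd, a contradiction. ∎

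## V. Absorbing Sets Within Larger Graphs

In this section the decoder runs on all of $\mathcal G$. The checks of $\mathcal A$ may have any number of neighbors outside $\mathcal A$, and the fatal errors we find need not be contained in $\mathcal A$.

### A. Column weight three

**Theorem 2.** *Let $\mathcal G$ have column weight three, distinct columns, girth $g$, and no Fano plane. If $\mathcal G$ contains an $(a,b)$-absorbing set, then it has a fatal error of weight at most $\max\{7,g/2\}\le\max\{7,a\}$.*

*Proof.* Each node of the absorbing set has at least two checks of even degree in the absorbing set graph. That graph therefore contains a cycle, and $g\le2a$.

Suppose that no error of weight at most seven is fatal. Lemma 4(a) and (b) give $g\geq8$. The points of a shortest cycle then form a hole of length $g/2$, since a line through two nonconsecutive points would give a shorter cycle. Now apply Lemma 4(c) and Lemma 1. ∎

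**Example 1.** Neither exclusion can be omitted. The graph formed by three copies of one line contains a $(2,0)$-absorbing set, but its only nonzero syndrome is matched at the first iteration.

The Fano plane contains $(4,0)$-absorbing sets. Its nonzero syndromes are the lines, the whole plane, and the complements of lines. The first two types are matched at iteration one. For the complement of $L$, each of the other six lines first sends $1$ only to its point on $L$. At iteration two these six lines send $1$ on every edge, while $L$ sends $0$, and the syndrome is matched. So neither graph has a fatal error. □

### B. Odd column weights

**Theorem 3.** *Let $\mathcal G$ have girth at least ten, and let every variable degree be odd and at least three. If $\mathcal A$ is an $(a,0)$-absorbing set, then $\mathcal G$ has a quiet error of weight at most*
$$2|\mathcal N(\mathcal A)|\le\sum_{v\in\mathcal A}d_v .$$

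The idea is to view the syndrome weight as a height function on $\mathbb F_2^V$. The quiet errors are its local minima other than the codewords. If there are none of small weight, then the lowest crossing between two codewords forces a short cycle.

*Proof.* Put $m=|\mathcal N(\mathcal A)|$. The displayed inequality holds because every check of $\mathcal G_{\mathcal A}$ has degree at least two. Define
$$f(x)=|Hx|,\qquad \delta_v(x)=f(x)-f(x+v).$$
Thus $\delta_v(x)$ is the number of unsatisfied checks of $v$ minus the number of satisfied ones, and it is odd. Call $v$ a *descent* at $x$ if $\delta_v(x)>0$. A vector with no descent is either a codeword or quiet.

Call two distinct variable nodes *adjacent* if they share a check, which is then unique. For $u\neq v$,
$$\delta_v(x+u)-\delta_v(x)=\begin{cases}2&\text{if they share a check satisfied at }x,\\-2&\text{if they share a check unsatisfied at }x,\\0&\text{if they are not adjacent.}\end{cases}\tag{3}$$

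Suppose that no quiet error has weight at most $2m$. Adding a codeword does not change the syndrome, so no quiet vector is within Hamming distance $2m$ of a codeword. In what follows, a *walk* changes one coordinate at each step.

*Step 1: basins.* Let $X$ be the set of vectors joined to a codeword by a walk on which $f\le m$. We claim that from any $x\in X$, repeatedly flipping descents leads to a codeword.

We use induction along the walk. If the claim holds for the predecessor of $x$, then that predecessor is within distance $m$ of a codeword. A sequence of descents from $x$ that ended at a quiet vector would have at most $m-1$ steps. That quiet vector would be within distance $2m$ of a codeword, which is impossible. This proves the claim.

Flipping the nodes of $\mathcal A$ one at a time joins two distinct codewords by a walk with $f\le m$. Let $\lambda\le m$ be the least integer such that some two distinct codewords are joined by a walk with $f\le\lambda$. Note that $\lambda\ge3$. The *basin* of a codeword is the set of vectors joined to it by a walk with $f<\lambda$. By minimality, distinct codewords have disjoint basins. By the claim, every vector in a basin other than its codeword has a descent.

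Call $(x;u,v)$ a *bridge* if $u\ne v$ and the vectors $x$ and $x'=x+u+v$ lie in different basins. To see that bridges exist, take a walk with $f\le\lambda$ between distinct codewords. Each vector on it with $f<\lambda$ lies in a basin, by the claim. No two consecutive vectors have $f=\lambda$, since every $\delta_v$ is odd. So two vectors in different basins are at distance at most two. They cannot be at distance one, so they form a bridge.

*Step 2: structure of a bridge.* Let $(x;u,v)$ be a bridge. Both $x+u$ and $x+v$ are at distance one from $x$ and from $x'$, so both have $f\geq\lambda$. Hence $\delta_v(x)\le-1$ and $\delta_v(x+u)\geq1$. By (3), both are equalities, and $u,v$ share a check satisfied at $x$. Also $f(x)=f(x+v)-1\geq\lambda-1$. By symmetry we obtain:

**(B1)** We have $f(x)=f(x')=\lambda-1$. At both $x$ and $x'$, we have $\delta_u=\delta_v=-1$, and the common check of $u$ and $v$ is satisfied.

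Let $t$ be a descent at $x$, so that $t\notin\{u,v\}$. It is not a descent at $x'$, for then $(x+t;u,v)$ would be a bridge violating (B1). So some check of $t$ changes its value between $x$ and $x'$. Since there are no 4-cycles or 6-cycles, $t$ lies on at most one check of $\mathcal N(u)\cup\mathcal N(v)$. This gives:

**(B2)** Every descent $t$ at $x$ is adjacent to exactly one of $u,v$. The check they share is unsatisfied at $x$ and satisfied at $x'$. Moreover, $\delta_t(x)=1$ and $\delta_t(x')=-1$.

The same holds with $x$ and $x'$ exchanged.

*Step 3: a family of bridges.* Fix a bridge $(x;u,v)$. Since $\delta_u(x')=-1$ and $d_u\geq3$, the vector $x'$ is not a codeword, so it has a descent $w$. By (B2) we may assume that $w$ is adjacent to $u$ and not to $v$. Then $\delta_w(x)=-1$, and the common check of $u$ and $w$ is satisfied at $x$.

From each check of $u$ that has a descent at $x$ among its neighbors, choose one such descent. Let $S$ be the set of chosen nodes, which may be empty, and put
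$$p=|S|,\qquad Z=S\cup\{v,w\},\qquad y=x+S .$$
By (B2), the checks joining $S$ to $u$ are unsatisfied at $x$. The checks joining $v$ and $w$ to $u$ are satisfied at $x$ and distinct. Hence $Z$ consists of $p+2$ nodes on distinct checks of $u$. These nodes are pairwise nonadjacent, because there are no 4-cycles or 6-cycles.

At $y$, every $z\in Z$ has $\delta_z(y)=-1$ and shares a satisfied check with $u$. For $I\subseteq Z$, equation (3) and (B1) now give
$$f(y+I)=\lambda-1-p+|I|,\qquad \delta_u(y+I)=2(|I|-p)-1,$$
and therefore
$$f(y+I+u)=\lambda+p-|I| .$$

The vectors $y+I$ with $|I|\le p$ form a connected set on which $f<\lambda$, and this set contains $x$. The vectors $y+I+u$ with $|I|\geq p+1$ form another such set, which contains $x'$. Consequently,

$$(y+I;u,z)\text{ is a bridge whenever } I\subseteq Z,\ |I|=p,\ z\in Z\setminus I.\tag{4}$$

*Step 4: the contradiction.* The vector $y$ lies in a basin. It is not a codeword, since $\delta_v(y)=-1$ and $d_v\geq3$. Let $t$ be a descent at $y$. The values found in Step 3 show that $t\notin Z\cup\{u\}$.

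Suppose that $t$ lies on a check $c$ of $u$. By the girth condition, a member of $S$ adjacent to $t$ must lie on $c$. If no member of $S$ lies on $c$, then $t$ is a descent at $x$, contrary to the choice of $S$. If one does, then $\delta_t(x)=\delta_t(y)+2\geq3$, contrary to (B2). So $t$ is not adjacent to $u$.

If $t$ were adjacent to two members of $Z$, then these two nodes, $t$ and $u$ would lie on an 8-cycle. Hence at least $p+1$ members of $Z$ are not adjacent to $t$. Write $p+1$ of them as $I\cup\{z\}$ with $|I|=p$. By (3), $t$ is a descent at $y+I$, and it is adjacent to neither $u$ nor $z$. This contradicts (B2) for the bridge in (4). ∎

In particular, the partition that is a hypothesis in [1, Thm. 11] always exists in this setting.

**Corollary 1.** *Let $\mathcal A$ be an $(a,0)$-absorbing set whose variable degrees are odd and at least three, and whose graph has girth at least ten. Then $\mathcal A$ is the disjoint union of two absorbing sets with the same nonempty set of odd degree checks. Both are fatal in $\mathcal G_{\mathcal A}$.*

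*Proof.* Theorem 3, applied to $\mathcal G_{\mathcal A}$, gives a quiet error $e\subseteq\mathcal A$. Its complement in $\mathcal A$ has the same syndrome, so it is also quiet. The support of a quiet error is an absorbing set whose odd degree checks form its syndrome. ∎

Together with Lemma 2(a), this completes the proof of Theorem 1(ii).

**Corollary 2.** *Suppose that a CSS code has an ${\sf X}$-stabilizer of weight $w\geq1$, that the column weights of $H_{\sf Z}$ are odd and lie between $3$ and $d$, and that its Tanner graph has girth at least ten. Then some ${\sf X}$ error of weight at most $dw$ is fatal, whatever the length and minimum distance of the code.*

*Proof.* The support of the stabilizer is a $(w,0)$-absorbing set. Apply Theorem 3 and Lemma 1. ∎

## VI. Absorbing Sets That Do Not Trap

A loopless multigraph defines a Tanner graph with one variable node for each vertex and one check of degree two for each edge. If there are no isolated vertices, the full vertex set is an $(a,0)$-absorbing set. We use three multigraphs.

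- $\Gamma_1$ has vertices $1,2,3,4$. There are four edges joining $1$ and $2$, and three edges joining each of the pairs $\{1,3\}$, $\{2,3\}$ and $\{3,4\}$.
- $\Gamma_2$ consists of a clique $T$ on five vertices, an independent set $F$ of three vertices, and all edges between $T$ and $F$.
- $\Gamma_3$ is defined like $\Gamma_2$, with a 5-cycle in place of the clique.

The Tanner graphs of $\Gamma_2$ and $\Gamma_3$ have girth six, and that of $\Gamma_3$ has column weight five. The graph $\Gamma_3$ is among those known to have no internal partition [14]. In our terms this says that it has no quiet error, which does not rule out oscillation.

Each $\Gamma_i$ is connected and has an even number of vertices. Hence $\ker H=\{0,\vec1\}$, and $\vec1$ lies in the rowspace of $H$. The estimate $e+\vec1$ therefore counts as a success under the convention of [1, Thm. 5].

**Theorem 4.** *On each of $\Gamma_1,\Gamma_2,\Gamma_3$, and for every error $e$, there are $L\le8$ and $e'\in\{e,e+\vec1\}$ such that*
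$$\hat\sigma^\ell=\sigma\quad\text{and}\quad\hat e^\ell=e'\qquad\text{for all }\ell\geq L.$$
*Hence none of these absorbing sets is a trapping set. On $\Gamma_1$ and $\Gamma_2$, one may take $L$ to be the first iteration at which $\hat\sigma^L=\sigma$.*

*Proof.* For an edge $c$ joining $v$ and $w$, put $\zeta^\ell_{v\to w}=\mu^\ell_{v\to c}+e_v \pmod 2$. Parallel edges carry equal messages. Then $\zeta^0_{v\to w}=e_v$ and $\nu^\ell_{c\to v}=\zeta^\ell_{w\to v}+e_v \pmod 2$. The check $c$ is matched exactly when $\zeta^\ell_{v\to w}=\zeta^\ell_{w\to v}$.

All degrees are odd. So $\zeta^{\ell+1}_{v\to w}$ is the majority of $e_v$ and the values $\zeta^\ell$ entering $v$ on its other edges. Define the *threshold* $\theta_v=(d_v+1)/2$. Define the integer *score* $s^\ell_v$ to be $e_v$ plus the number of edges on which $\zeta^\ell=1$ enters $v$. The iteration becomes
$$\zeta^{\ell+1}_{v\to w}=\begin{cases}1&\text{if } s^\ell_v>\theta_v,\\ 1-\zeta^\ell_{w\to v}&\text{if } s^\ell_v=\theta_v,\\ 0&\text{if } s^\ell_v<\theta_v.\end{cases}\tag{5}$$

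If all scores exceed their thresholds, they continue to do so, because $d_v>\theta_v$. From the next iteration on, every check is matched and $\hat e=e+\vec1$. If all scores are below their thresholds, the same holds with $\hat e=e$, because $\theta_v>1$. It suffices to show that one of these two states is reached at some $\ell\le7$.

Constant errors have $L=0$. Complementing $e$ complements every $\zeta$, so we need only one error from each complementary pair.

The tables below are computed from (5). Each word lists the scores of the vertex classes at one iteration, starting with $\ell=0$. A dash marks an empty class. Vertices in the same class behave identically, by symmetry.

*The graph $\Gamma_1$.* The thresholds are $4,4,5,2$. Up to complementation and the exchange of vertices $1$ and $2$, there are five nonconstant errors.

| $e$ | Scores of vertices $1,2,3,4$ |
|---|---|
| 1110 | 8873 |
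| 1101 | 5591, 8864 |
| 1100 | 5560, 8863 |
| 0111 | 7474, 7874 |
| 0110 | 7443, 4570, 7473, 7873 |

*The graph $\Gamma_2$.* Split $T$ and $F$ according to the value of $e$ into classes $T_1,T_0,F_1,F_0$, with thresholds $4,4,3,3$. Put $i=|T_1|$ and $j=|F_1|$. We may assume that $i\geq3$. The initial scores are $(i+j,\,i+j,\,i+1,\,i)$. Every nonempty class starts above its threshold, except in the following four cases.

| $(i,j)$ | Scores of $T_1,T_0,F_1,F_0$ |
|---|---|
| $(4,0)$ | 44–4, 47–5, 87–1, 54–5, 77–5 |
| $(3,2)$ | 5543, 7765 |
| $(3,1)$ | 4443, 2715, 5332, 4343, 2613, 3332, 2010 |
| $(3,0)$ | 33–3, 13–0 |

*The graph $\Gamma_3$.* All thresholds equal $3$. Label the cycle by $\mathbb Z_5$, and assume that at least three of its vertices are in error. After a rotation, $e$ is constant on each of the classes $\{0\},\{\pm1\},\{\pm2\}$, with pattern 111, 011, 110 or 101. Define $F_1,F_0$ and $j$ as before.

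| Pattern | $j$ | Scores of $\{0\},\{\pm1\},\{\pm2\},F_1,F_0$ |
|---|---|---|
| 011 | 0 | 223–4, 344–2, 233–4, 344–4, 566–4 |
| 110 | 1 | 43243, 23423, 12434, 45332, 44163, 43443, 24545, 65554 |
| 110 | 0 | 321–3, 113–1, 121–0 |
| 101 | 2 | 34443, 55555 |
| 101 | 1 | 23343, 24214, 52432, 22343, 24212, 30232, 20221 |

Each update is a majority vote, so every score is a nondecreasing function of $e$. The first row therefore covers patterns 011 and 111 for all $j$. The second row covers 110 with $j\geq1$. The last two rows cover 101 with $j\geq2$ and $j\le1$, respectively.

Every row of the three tables ends with all scores above, or all scores below, their thresholds. This proves the first assertion.

For the last assertion, suppose that all checks are matched at iteration $\ell\geq1$. Then each vertex receives as many values $\zeta^\ell=1$ as it sends. By (5), $s^\ell_v$ must equal $d_v+e_v$, $\theta_v-1+2e_v$ or $e_v$, according as $s^{\ell-1}_v$ is above, equal to or below $\theta_v$.

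Every pair of consecutive words in the first two tables violates this condition. For $\Gamma_1$ it fails at vertex $3$. For $\Gamma_2$ it fails at $T_0$ in the last row, and at $T_1$ in the other rows. Finally, $\hat\sigma^0=0\neq\sigma$ for a nonconstant error. So no match occurs before the messages reach their final values. ∎

**Remark.** With the stopping rule $H\hat e^\ell=\sigma$, every error on all three graphs is corrected up to $\vec1$. With the stopping rule of [1], the same is true on $\Gamma_1$ and $\Gamma_2$. These two therefore remain counterexamples if a premature stop or a logical error is also counted as a failure. For $\Gamma_3$ we make no claim under the stopping rule of [1].

## VII. Concluding Observations

Not every absorbing set is a trapping set for the syndrome-based Gallager-B decoder. For constant column weight $d$, every absorbing set is a trapping set when $d\le3$, and this fails for $d=5$. For odd column weights, every absorbing set is a trapping set when the girth is at least ten, and this fails at girth six. We have not settled the two intermediate cases, namely column weight four and girth eight.

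Even degrees at large girth also remain open. A node with exactly half of its checks unsatisfied does not stay silent, so a local minimum of the syndrome weight need not stop the decoder. It would also be useful to know whether the fatal error in Theorem 3 can always be found near the given stabilizer, since this would give a way to count such errors in a long code.
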